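\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,xcolor,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\meets}{\text{ meets }}
\DeclareMathOperator{\hm}{hm}

\title[A prophet inequality for the Fokker--Planck transformation]{An Exact Prophet Inequality for the Fokker--Planck Transformation of Brownian Motion, and Hall's Lemma in High Dimensions}
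\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Fokker--Planck transformation replaces a diffusion by a deterministic flow with the same one-time laws. A point of this flow determines its own future. Stopping the flow, with the score held fixed, can therefore earn more than any stopping time of the diffusion. We determine how much more for Brownian motion in $\R^n$, $n\ge3$, with an infinite horizon and nonnegative, lower semicontinuous, time-independent, undiscounted terminal rewards. For every initial law, the supremum of the ratio of the two values is exactly
\[
\kappa_n=\frac12+\frac{\sqrt\pi\,\Gamma(n/2)}{2\,\Gamma((n-1)/2)}\sim\sqrt{\frac{\pi n}{8}}.
\]
No process with continuous paths and the same one-time laws has a smaller constant. For a point source, the Fokker--Planck field is the only locally Lipschitz velocity field that attains it. For indicators of open sets, the supremum of the ratio has order $\log n$, again for every initial law. We deduce that the best constant in Hall's radial projection lemma for the unit ball of $\R^n$ has order $1/\log n$.
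\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many stochastic control problems involve only the law of the state at each time. For these, a diffusion may be replaced by any process with the same one-time laws, and a deterministic replacement is attractive because it can be treated as an ordinary differential equation. Optimal stopping is a harder test of such a replacement, since its value depends on the paths and on the information available along them.

Selim, Ganguly, Pakniyat and Tsiotras \cite{SGPT26} brought this idea to optimal stopping. Their \emph{Fokker--Planck transformation} moves the state with a score-corrected velocity, and replaces stopping times by \emph{final-time assignments}, which are functions of the initial state. In their transformed problem the score is that of the mass not yet stopped, so it depends on the stopping rule. Their pointwise value function, on the other hand, is defined with the family of measures held fixed.

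This suggests freezing the score at that of the unstopped diffusion, which is known before any rule is chosen, and letting each characteristic select its best final time. The free-boundary problem then becomes a family of one-dimensional maximizations. However, each characteristic now acts as a \emph{prophet}: it sees its whole future. \emph{By what factor can the frozen problem overstate the true value, and would another deterministic representation overstate it less?} We answer both questions exactly for Brownian motion with undiscounted, time-independent rewards and an infinite horizon.

\textbf{On existing literature:} The score-corrected flow is also known as the probability flow \cite{MRO20,SSK21}. Its well-posedness is studied in \cite{Con26}, and a maximal inequality along trajectories for posterior exponential moments appears in \cite{DF26}. Its velocity is a conditional average of velocities of straight-line motions. The use of convexity together with such an average is familiar from rectified flows \cite{LGL23}, and we borrow it. Prophet inequalities go back to Krengel and Sucheston \cite{KS78}; see \cite{HK92} for a survey. They compare a prophet and a gambler who face the \emph{same} process. For transient Brownian motion that comparison has no finite constant (Remark~\ref{rem:two}). In our problem the two players face different processes with the same one-time laws.

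For a point source the characteristics are rays, and the question meets classical potential theory. Hall's lemma \cite{Hal37}, in its radial form, bounds the harmonic measure of a set from below by a constant times the measure of its radial projection. Marshall and Sundberg \cite{MS96} found the best constant for continua in the disk. Versions in $\R^n$ were given by {\O}ksendal \cite{Oks83}; see also \cite{Kno86} and the survey \cite{Bet01}. We know of no earlier determination of the order of the best constant as $n\to\infty$. Our upper estimate for hitting probabilities controls a maximal function by a square function, in the spirit of Stein \cite{Ste70}. Our extremal set is built from a space--time set of Taylor and Watson \cite{TW85}, which is polar although its spatial projection is an interval; we count its binary digits much as in \cite{ABPR11}. We turn it into a fixed subset of $\R^n$ by using $n-1$ coordinates as a clock.

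\subsection*{Contributions}
All results concern Brownian motion in dimension $n\ge3$.
\begin{enumerate}[label={\textup{(C-\alph*)}},leftmargin=*]
\item \textbf{An exact prophet inequality:} For every initial law and every nonnegative, lower semicontinuous, time-independent terminal reward, the undiscounted infinite-horizon frozen value is at most $\kappa_n$ times the true value. The constant is optimal for each initial law. With a running reward of the same kind it becomes $\kappa_n+1$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:bolza}).

\item \textbf{Minimax optimality of the transformation:} No process with continuous paths and the same one-time laws has a smaller constant. For a point source, this property singles out the Fokker--Planck field among locally Lipschitz velocity fields (Theorem~\ref{thm:main}).

\item \textbf{Target rewards:} For indicators of fixed open sets, the best constant has order $\log n$, for every initial law (Theorem~\ref{thm:target}).

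\item \textbf{Hall's lemma:} The best constant in the radial projection lemma for the unit ball lies between $c/\log n$ and $C/\log n$, with absolute constants $c,C>0$ (Theorem~\ref{thm:hall}).
\end{enumerate}

\textbf{Summary of assumptions:} Assumption~\ref{ass:dyn} fixes the dynamics and Assumption~\ref{ass:rew} the rewards. The initial law needs no density and no moments, and no regularity of stopping boundaries is used. The restrictions on drift and discounting cannot simply be dropped: a discount factor or a constant drift can make the constant infinite for every representation (Proposition~\ref{prop:limits}). We make no claim about the coupled problem of \cite{SGPT26}, in which the score responds to the stopping rule.

In \S\ref{sec:prelim} we construct the characteristics and recall some potential theory. The problem is formulated in \S\ref{sec:problem}, and \S\ref{sec:main} contains the results. The proof of Theorem~\ref{thm:target} is deferred to Appendix~\ref{app:proof}.

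\section{Some preliminaries and background}\label{sec:prelim}

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix, and $u^+:=\max\{u,0\}$. The open unit ball of $\R^n$ is $\Ball$, the unit sphere is $\Sph$, and $\varsigma$ is the uniform probability measure on $\Sph$. The radial projection of $A\subset\R^n\setminus\{0\}$ is $A^*:=\{x/|x|:x\in A\}$. A process $y$ \emph{meets} $A$ if $y_t\in A$ for some $t\ge0$.

The heat kernel, the heat semigroup and the Green kernel are
\[
\gamma_t(x):=(2\pi t)^{-n/2}e^{-|x|^2/2t},\qquad P_th:=\gamma_t*h,\qquad G:=\int_0^\infty\gamma_t\dd t.
\]
For $n\ge3$, $G$ is a positive multiple of $|x|^{2-n}$ and $-\frac12\Delta G=\delta_0$. We let $\xi$ be a standard Gaussian vector, and $\eta_\eps$ a smooth radial probability density supported in $\{|x|\le\eps\}$. The nonnegative continuous functions with compact support form the class $C_c^+$. The letters $c,C$ denote positive absolute constants that may change from line to line.

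\subsection{Background Theory}

\begin{assumption}[Dynamics]\label{ass:dyn}
The dimension is $n\ge3$, and $x_t=x_0+w_t$. Here $w$ is a standard Brownian motion, and $x_0$ is independent of $w$, with an arbitrary law $\mu_0$ on $\R^n$. We write $\Prob_b$ when $\mu_0=\delta_b$.
\end{assumption}

For $t>0$, the state $x_t$ has the smooth positive density $\rho(t,\cdot)=\gamma_t*\mu_0$. The Fokker--Planck transformation writes the heat equation as $\partial_t\rho+\nabla\cdot(\rho\tilde f)=0$, where
\begin{equation}\label{eq:field}
\tilde f(t,x):=-\tfrac12\nabla\log\rho(t,x)=\frac1{\rho(t,x)}\int\frac{x-b}{2t}\,\gamma_t(x-b)\,\mu_0(\mathrm db).
\end{equation}
Equivalently,
\begin{equation}\label{eq:cond}
\tilde f(t,x_t)=\E\bigl[w_t/(2t)\bigm|x_t\bigr],
\end{equation}
and so $\int|\tilde f|\rho\dd x\le\frac12\sqrt{n/t}$.

We use the representation formula \cite[Proposition~8.1.8]{AGS08}. Let a narrowly continuous curve of probability measures solve the continuity equation on a compact time interval, with a smooth velocity field that is integrable against the curve. Then almost every characteristic exists on the whole interval, and the flow transports the measures.

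Apply this forward and backward from time $1$, with $z_1$ of density $\rho(1,\cdot)$. We obtain the \emph{characteristic process} $z$, which satisfies
\begin{equation}\label{eq:char}
\dot z_t=\tilde f(t,z_t),\qquad \operatorname{Law}(z_t)=\operatorname{Law}(x_t)\qquad\text{for all }t>0.
\end{equation}
Since $\E\int_0^1|\dot z_t|\dd t\le\sqrt n$, the limit $z_0:=\lim_{t\downarrow0}z_t$ exists almost surely and has law $\mu_0$. For $\mu_0=\delta_b$ we have $z_t=b+\sqrt t\,\xi$.

\subsection{Two Facts from Potential Theory}
The first is Dynkin's characterization of the value function; see \cite[Theorem~10.1.9]{Oks03}. For $\Phi\in C_c^+$, the function
\begin{equation}\label{eq:dynkin}
h_0(b):=\sup_\tau\E\bigl[\Phi(b+w_\tau);\ \tau<\infty\bigr],
\end{equation}
with the supremum over stopping times of $w$, is the least superharmonic majorant of $\Phi$.

The second is the Martin capacity bound of Benjamini, Pemantle and Peres \cite{BPP95}, in the form for killed Brownian motion given in \cite[\S8.3]{MP10}. For compact $A\subset\Ball\setminus\{0\}$, let
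\[
\hm(A):=\Prob_0(x\meets A\text{ before leaving }\Ball)
\]
be its harmonic measure, and let $G_\Ball$ be the Green function of $\Ball$. Then every nonzero finite measure $\chi$ on $A$ satisfies
\begin{equation}\label{eq:bpp}
\hm(A)\ge\frac{\chi(A)^2}{2}\left(\iint\frac{G_\Ball(x,x')}{G_\Ball(0,x')}\,\chi(\mathrm dx)\,\chi(\mathrm dx')\right)^{-1}.
\end{equation}

\section{The central problem}\label{sec:problem}

\subsection{Problem Formulation}

\begin{assumption}[Rewards]\label{ass:rew}
A \emph{reward} is a lower semicontinuous function $\Phi:\R^n\to[0,\infty]$. It does not depend on time and is not discounted, and the horizon is infinite.
\end{assumption}

Both assumptions are in force unless we say otherwise. The \emph{true value} of a reward is
\[
\bar V(\Phi):=\sup_\tau\E\bigl[\Phi(x_\tau);\ \tau<\infty\bigr],
\]
where $\tau$ ranges over the stopping times of $x$.

\begin{definition}
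A \emph{representation} of $x$ is a process $y=\{y_t\}_{t\ge0}$ with continuous paths such that $\operatorname{Law}(y_t)=\operatorname{Law}(x_t)$ for all $t\ge0$. Its \emph{prophet value} and \emph{prophet constant} are
\[
\bar V_y(\Phi):=\E\sup_{t\ge0}\Phi(y_t),\qquad K(y):=\sup_{\Phi\in C_c^+\setminus\{0\}}\frac{\bar V_y(\Phi)}{\bar V(\Phi)}.
\]
We call $\bar V_z(\Phi)$ the \emph{frozen value}.
\end{definition}

The supremum over $t$ may be restricted to rational times, so it is measurable. Every reward is an increasing limit of functions in $C_c^+$. Hence, if $K(y)<\infty$, then $\bar V_y(\Phi)\le K(y)\bar V(\Phi)$ for all rewards.

\begin{mdframed}[backgroundcolor=black!10,linewidth=1pt]
\textbf{Problem (P):} Given $\mu_0$, find the prophet constant $K(z)$ of the characteristic process \eqref{eq:char}, and find the infimum of $K(y)$ over all representations $y$.
\end{mdframed}

\subsection{Final-Time Assignments}
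The whole path of $z$ is determined by its position at any one positive time. It is determined by $z_0$ if $\tilde f$ is smooth up to $t=0$, for instance if $\mu_0$ is a Gaussian convolution. In that case the frozen value is the value over the final-time assignments of \cite{SGPT26}.

\begin{lemma}\label{lem:assign}
If the path of $z$ is a Borel function of $z_0$, then for every reward
\[
\bar V_z(\Phi)=\sup\bigl\{\E\,\Phi(z_{\tau_m(z_0)}):\ \tau_m\in C^1(\R^n),\ \tau_m\ge0\bigr\}.
\]
\end{lemma}

\begin{proof}
The inequality $\ge$ is clear. Given finitely many rational times, the first one that maximizes $\Phi(z_t)$ is a bounded Borel function of $z_0$. It is a $\mu_0$-a.e.\ limit of nonnegative $C^1$ functions. By lower semicontinuity and Fatou's lemma, the right-hand side is at least the expected maximum over these times. Now let the finite set increase to all nonnegative rationals.
\end{proof}

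\subsection{Smooth Majorants}
The next lemma lets us work with smooth potentials.

\begin{lemma}\label{lem:majorant}
Let $\Phi\in C_c^+$ and $\eps>0$. There is $\nu\in C_c^\infty(\R^n)$, $\nu\ge0$, such that $h:=G*\nu$ satisfies
\[
\Phi*\eta_\eps\le h\le\max\Phi,\qquad\int h\dd\mu_0\le\bar V(\Phi).
\]
\end{lemma}

\begin{proof}
Let $h_0$ be given by \eqref{eq:dynkin}. By minimality, $h_0$ is bounded by $\max\Phi$ and by a multiple of $|x|^{2-n}$. It is harmonic outside the support of $\Phi$, because its Poisson modification in a ball there is again a superharmonic majorant.

Next, $\int h_0\dd\mu_0\le\bar V(\Phi)$. To see this, partition $\R^n$ into small cubes. When $x_0$ lies in a given cube, use a stopping time of $w$ that is nearly optimal for its center. The loss is uniformly small, since $\Phi$ is uniformly continuous.

Put $h:=h_0*\eta_\eps$ and $\nu:=-\frac12\Delta h$. Then $\Phi*\eta_\eps\le h\le h_0$, and $\nu$ is smooth, nonnegative and compactly supported. The function $h-G*\nu$ is harmonic and tends to zero at infinity, so it vanishes.
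\end{proof}

\section{Main results}\label{sec:main}

\subsection{The Exact Constant and Its Minimax Property}
Let $\Theta$ be the angle between a uniform point of $\Sph$ and a fixed direction. For $\eps\ge0$, define
\[
d_\eps:=\begin{cases}\sin\Theta&\text{if }\cos\Theta>\eps,\\ 1+\eps&\text{otherwise.}\end{cases}
\]
Thus $d_0$ is the distance from a unit vector to a uniformly chosen ray from the origin. The density of $\Theta$ on $[0,\pi]$ is proportional to $\sin^{n-2}\theta$, so
\begin{equation}\label{eq:kappa}
\kappa_n:=\E\,d_0^{\,2-n}=\frac12+\frac{\pi/2}{\int_0^\pi\sin^{n-2}\theta\dd\theta}=\frac12+\frac{\sqrt\pi\,\Gamma(n/2)}{2\,\Gamma((n-1)/2)}.
\end{equation}
For example, $\kappa_3=\frac12+\frac\pi4$ and $\kappa_4=\frac32$. The following theorem solves Problem~(P).

\begin{theorem}[Exact prophet constant]\label{thm:main}
Let Assumptions~\ref{ass:dyn} and~\ref{ass:rew} hold.
\begin{enumerate}[label={\textup{(\alph*)}},leftmargin=*]
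\item Every reward satisfies $\bar V_z(\Phi)\le\kappa_n\bar V(\Phi)$.
\item Every representation satisfies $K(y)\ge\kappa_n$. Hence, for every initial law,
\[
K(z)=\min_yK(y)=\kappa_n.
\]
\item Let $\mu_0=\delta_0$ and $K(y)=\kappa_n$. Then almost every path of $y$ lies on a ray from the origin. If, in addition, $\dot y_t=v(t,y_t)$ for $t>0$, with $v$ locally Lipschitz on $(0,\infty)\times\R^n$, then $v=\tilde f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The characteristics depend nonlinearly on $\mu_0$, but the flux $\rho\tilde f$ is linear in $\mu_0$. We therefore bound the supremum by the upward variation, whose mean depends only on the flux.

Let $h=G*\nu$ with $0\le\nu\in C_c^\infty$. The map $t\mapsto h(z_t)$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. By \eqref{eq:char},
\[
\bar V_z(h)\le\int h\dd\mu_0+\int_0^\infty\!\!\int\bigl(\nabla h\cdot\rho\tilde f\bigr)^+\dd x\dd t.
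\]
Insert \eqref{eq:field} and $\nabla h(x)=\int\nabla G(x-a)\nu(a)\dd a$. The positive part of an integral is at most the integral of the positive part. By Tonelli's theorem,
\begin{equation}\label{eq:bilinear}
\bar V_z(h)\le\int h\dd\mu_0+\iint I(a,b)\,\nu(a)\dd a\,\mu_0(\mathrm db),
\end{equation}
where
\begin{align*}
I(a,b)&:=\int_0^\infty\!\!\int\Bigl(\nabla G(x-a)\cdot\frac{x-b}{2t}\Bigr)^+\gamma_t(x-b)\dd x\dd t\\
&\phantom{:}=\E\int_0^\infty\Bigl(\frac{\mathrm d}{\mathrm dt}G(b+\sqrt t\,\xi-a)\Bigr)^+\dd t.
\end{align*}

Let $a\ne b$. Almost surely the ray $b+\sqrt t\,\xi$ misses $a$. Its distance to $a$ first decreases and then increases, the first phase being possibly empty. So the upward variation of $G(\cdot-a)$ along the ray \emph{equals} its maximum minus its initial value. The minimal distance has the law of $|a-b|\,d_0$. Therefore
\[
I(a,b)=(\kappa_n-1)\,G(b-a),
\]
and \eqref{eq:bilinear} gives $\bar V_z(h)\le\kappa_n\int h\dd\mu_0$.

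For $\Phi\in C_c^+$, Lemma~\ref{lem:majorant} now yields $\bar V_z(\Phi*\eta_\eps)\le\kappa_n\bar V(\Phi)$. Since $\Phi*\eta_\eps\to\Phi$ uniformly, $K(z)\le\kappa_n$. This proves (a).

\smallskip
(b) Suppose that $K:=K(y)$ is finite. The reward $\Phi_a(x):=|x-a|^{2-n}$ is superharmonic, so $\bar V(\Phi_a)\le\int\Phi_a\dd\mu_0$. Hence
\begin{equation}\label{eq:poles}
\bar V_y(\Phi_a)\le K\int\Phi_a\dd\mu_0\qquad\text{whenever the integral is finite.}
\end{equation}
For $R>0$ and $\omega\in\Sph$, put $D_R(\omega):=\inf_{t\ge0}|y_t/R-\omega|$. Newton's theorem gives $\int\Phi_{R\omega}(x)\,\varsigma(\mathrm d\omega)=\max\{|x|,R\}^{2-n}\le R^{2-n}$. Averaging \eqref{eq:poles} over $a=R\omega$, we obtain
\begin{equation}\label{eq:average}
\E\int_\Sph D_R^{\,2-n}\dd\varsigma\le K.
\end{equation}

Almost every path of $y$ is unbounded, because $|x_t|\to\infty$ in probability. Fix such a path and set $\eps:=|y_0|/R$. Then $D_R\le1+\eps$ everywhere. Let $\theta\in(0,\pi/2)$ satisfy $\cos\theta>\eps$. By continuity, the path passes through a point $R\cos\theta\,e$ with $e\in\Sph$. If $\omega\cdot e\ge\cos\theta$, then
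\[
|\omega-\cos\theta\,e|^2=1+\cos^2\theta-2\cos\theta\,(\omega\cdot e)\le\sin^2\theta.
\]
Thus, for every such point of the path,
\begin{equation}\label{eq:cap}
\{\omega\in\Sph:\omega\cdot e\ge\cos\theta\}\subset\{D_R\le\sin\theta\}.
\end{equation}
It follows that $\varsigma(D_R\le\sin\theta)\ge\Prob(\Theta\le\theta)$ for all these $\theta$. Together with $D_R\le1+\eps$, this says that $D_R$, under $\varsigma$, is stochastically smaller than $d_\eps$. Consequently
\begin{equation}\label{eq:pathwise}
\int_\Sph D_R^{\,2-n}\dd\varsigma\ge\phi(|y_0|/R),\qquad\text{where }\phi(\eps):=\E\,d_\eps^{\,2-n}.
\end{equation}
We have $\phi(\eps)\uparrow\phi(0)=\kappa_n$ as $\eps\downarrow0$. Letting $R\to\infty$ in \eqref{eq:average} gives $K\ge\kappa_n$.

\smallskip
(c) Here $y_0=0$. By \eqref{eq:average} and \eqref{eq:pathwise}, almost surely $\int D_R^{\,2-n}\dd\varsigma=\kappa_n$ for all positive integers $R$. Stochastically ordered variables with the same finite mean have the same law. So, on such a path, $D_R$ has the law of $d_0$ for every such $R$.

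Let $re$ and $r'e'$ be two points of the path, with $0<r\le r'$ and $e,e'\in\Sph$. For an integer $R>r'$, put $\theta:=\arccos(r/R)$ and $\theta':=\arccos(r'/R)\le\theta$. By \eqref{eq:cap}, the set $\{D_R\le\sin\theta\}$ contains both the closed cap with center $e$ and angle $\theta$ and the closed cap with center $e'$ and angle $\theta'$. Its measure is that of the first cap. Hence the second cap lies in the first, and the angle between $e$ and $e'$ is at most $\theta-\theta'$. This tends to zero as $R\to\infty$, so $e=e'$.

Now let $\dot y_t=v(t,y_t)$, and fix $t>0$. Almost surely $v(t,y_t)$ is parallel to $y_t$. Since $y_t$ has full support, $v(t,x)$ is parallel to $x$ for all $x\ne0$. Differentiating $\E\,\psi(y_t)=\E\,\psi(z_t)$ for $\psi\in C_c^\infty$ shows that $\rho(v-\tilde f)$ has zero divergence at time $t$. This field is locally Lipschitz and has the form $\beta(x)x/|x|$. Hence $|x|^{n-1}\beta(x)$ is constant along rays. It tends to zero at the origin, so $\beta=0$.
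\end{proof}

\begin{remark}\label{rem:two}
The diffusion is itself a representation, and $K(x)=\infty$. Indeed, $\Prob_b(\sup_t\Phi_a(x_t)\ge\lambda)=\Phi_a(b)/\lambda$ for $\lambda\ge\Phi_a(b)$, and this tail is not integrable.

There is no reverse inequality valid for all initial laws. Let $\mu_0=\delta_0$, and take a closed $(n-1)$-dimensional disk that avoids the origin but lies in a hyperplane through it. The diffusion meets the disk with positive probability, while the probability that $z$ meets its $\eps$-neighborhood tends to zero with $\eps$.
\end{remark}

\subsection{Running Rewards, Discounting and Drift}
For a Bolza objective, given by two rewards $L$ and $\Phi$, set
\begin{align*}
\bar V(L,\Phi)&:=\sup_\tau\E\Bigl[\int_0^\tau L(x_s)\dd s+\Phi(x_\tau)\one_{\{\tau<\infty\}}\Bigr],\\
\bar V_y(L,\Phi)&:=\E\sup_{t\ge0}\Bigl[\int_0^tL(y_s)\dd s+\Phi(y_t)\Bigr].
\end{align*}

\begin{corollary}[Bolza objectives]\label{cor:bolza}
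Under Assumptions~\ref{ass:dyn} and~\ref{ass:rew}, all rewards $L,\Phi$ satisfy $\bar V_z(L,\Phi)\le(\kappa_n+1)\bar V(L,\Phi)$. For no initial law does any representation satisfy this inequality with a smaller constant.
\end{corollary}

\begin{proof}
The quantity $\E\int_0^\infty L(y_s)\dd s$ is the same for all representations, and it is at most $\bar V(L,\Phi)$. Adding Theorem~\ref{thm:main}(a) gives the inequality.

Suppose that $y$ satisfies it with a finite constant $K'$. Taking $L=0$ shows that $K(y)\le K'$, so $K'>1$. Fix $a$ with $G*\mu_0(a)<\infty$. By \eqref{eq:poles}, $D:=\inf_t|y_t-a|$ is almost surely positive. Take $L:=\eta_\eps(\cdot-a)$ and $\Phi:=G*L$, and put
\[
p_\eps:=\int\Phi\dd\mu_0=\E\int_0^\infty L(y_s)\dd s\le G*\mu_0(a).
\]
The process $\int_0^tL(x_s)\dd s+\Phi(x_t)$ is a nonnegative martingale, so $\bar V(L,\Phi)\le p_\eps$. On $\{D>\eps\}$ we have $L(y_t)=0$ and $\Phi(y_t)=G(y_t-a)$ for all $t$. Keeping the terminal reward on this event and the running reward on its complement, we get
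\[
p_\eps+\E\Bigl[\sup_tG(y_t-a);\ D>\eps\Bigr]\le\bar V_y(L,\Phi)\le K'p_\eps.
\]
Letting $\eps\downarrow0$ gives \eqref{eq:poles} with $K=K'-1$. The proof of Theorem~\ref{thm:main}(b) used only \eqref{eq:poles}, so $K'-1\ge\kappa_n$.
\end{proof}

The next statement steps outside our standing assumptions. Superscripts denote coordinates.

\begin{proposition}[Discounting and drift]\label{prop:limits}
Let $\mu_0$ be standard Gaussian, let $\lambda>0$, and let $\Phi(x):=e^{\lambda x^1}$. Suppose either that the reward is discounted at rate $\lambda^2/2$, or that the first coordinate of the diffusion is given the drift $-\lambda/2$. Then the true value is finite, and every representation has infinite prophet value.
\end{proposition}

\begin{proof}
In both cases the reward along the diffusion is the positive martingale $\exp(\lambda(x_0^1+w_t^1)-\lambda^2t/2)$. So the true value is $e^{\lambda^2/2}$.

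Let $M_t$ be $e^{-\lambda^2/2}$ times the reward along a representation. For $u\ge\lambda$, choose $t$ with $\lambda^2(1+t)=u^2$. Then $M_t$ has the law of $\exp(u\xi^1-u^2/2)$, and so $\Prob(\sup_tM_t\ge e^{u^2/2})\ge\Prob(\xi^1\ge u)$. Hence
\[
\E\sup_tM_t\ge\int_\lambda^\infty ue^{u^2/2}\,\Prob(\xi^1\ge u)\dd u=\infty,
\]
because the integrand tends to $(2\pi)^{-1/2}$.
\end{proof}

\subsection{Target Rewards}
The lower bound in Theorem~\ref{thm:main} uses Newtonian kernels, which have a wide range of values. At the other extreme are indicators of open sets. For these, exhaustion by compact sets gives $\bar V(\one_A)=\Prob(x\meets A)$, while $\bar V_z(\one_A)=\Prob(z\meets A)$. On this class the constant drops from order $\sqrt n$ to order $\log n$.

\begin{theorem}[Target rewards]\label{thm:target}
There are absolute constants $c,C>0$ such that the following hold under Assumption~\ref{ass:dyn}.
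\begin{enumerate}[label={\textup{(\alph*)}},leftmargin=*]
\item For every $\mu_0$ and every open or compact $A\subset\R^n$,
\[
\Prob(z\meets A)\le C\log n\;\Prob(x\meets A).
\]
\item There is a compact $A\subset\R^n\setminus\{0\}$ with $\varsigma(A^*)\ge c$ and $\Prob_0(x\meets A)\le C/\log n$.
\item For every $\mu_0$, there is a bounded open set $A$ with $\Prob(z\meets A)\ge c$ and $\Prob(x\meets A)\le C/\log n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Applying (a) to $A=\{\Phi>\lambda\}$ gives the weak-type bound
\[
\lambda\,\Prob\Bigl(\sup_t\Phi(z_t)>\lambda\Bigr)\le C\log n\;\bar V(\Phi)
\]
for every reward and every $\lambda>0$.

\subsection{An Absorbing Sphere and Hall's Lemma}
Let the diffusion start at the origin and be absorbed on $\Sph$. The density of the surviving mass is radial, so its characteristics move along radii. The comparison of hitting probabilities becomes the radial projection problem, whose best constant is
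\[
\mathsf H_n:=\inf\Bigl\{\frac{\hm(A)}{\varsigma(A^*)}:\ A\subset\Ball\setminus\{0\}\text{ compact},\ \varsigma(A^*)>0\Bigr\}.
\]

\begin{theorem}[Hall's constant]\label{thm:hall}
There are absolute constants $c,C>0$ such that
\[
\frac c{\log n}\le\mathsf H_n\le\frac C{\log n}\qquad\text{for all }n\ge3.
\]
\end{theorem}

\begin{proof}
For the upper bound, shrink the set of Theorem~\ref{thm:target}(b) into $\Ball$. A dilation changes neither $A^*$ nor $\Prob_0(x\meets A)$, and the latter dominates $\hm(A)$.

For the lower bound, put $r_0:=e^{-1/n}$. Split a compact $A\subset\Ball\setminus\{0\}$ into $A_1:=A\cap\{|x|\le r_0\}$ and $A_2:=A\cap\{|x|\ge r_0\}$.

\smallskip
\emph{The inner part.} Let $p:=\Prob_0(x\meets A_1)$. Brownian motion started uniformly on $r_0\Sph$ meets $A_1$ with probability at most $p$, by the strong Markov property at the first visit to $r_0\Sph$. After leaving $\Ball$, the process returns to $r_0\Sph$ with probability $r_0^{n-2}\le e^{-1/3}<3/4$, and it does so at a uniform point. Hence $p\le\hm(A_1)+\frac34p$. Theorem~\ref{thm:target}(a) with $\mu_0=\delta_0$ gives
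\begin{equation}\label{eq:inner}
\varsigma(A_1^*)\le C\log n\,\hm(A).
\end{equation}

\emph{The boundary shell.} Let $x=e^{-s}\omega$ and $x'=e^{-s'}\omega'$, with $0<s,s'\le1/n$ and distinct $\omega,\omega'\in\Sph$. Put $\alpha:=(n-2)/2$ and
\[
q_u(\omega,\omega'):=\frac{2\sinh u}{(2\cosh u-2\,\omega\cdot\omega')^{n/2}}.
\]
Then $e^{\alpha u}q_u$ is the Poisson kernel of $\Ball$ at radius $e^{-u}$. In particular, $q_u$ is symmetric and $\int q_u(\omega,\omega')\,\varsigma(\mathrm d\omega')\le1$.

Up to a common constant factor, $G_\Ball(0,x')=e^{2\alpha s'}-1\ge2\alpha s'$ and
\begin{align*}
G_\Ball(x,x')&=|x-x'|^{-2\alpha}-\bigl(1-2x\cdot x'+|x|^2|x'|^2\bigr)^{-\alpha}\\
&=\alpha\,e^{\alpha(s+s')}\int_{|s-s'|}^{s+s'}q_u\dd u.
\end{align*}
Let $s_+:=\max\{s,s'\}$ and $s_-:=\min\{s,s'\}$. The ratio $q_u/\sinh u$ decreases in $u$. So its $\sinh u$-weighted mean over $[s_+-s_-,s_++s_-]$ is at most its weighted mean over $[0,s_++s_-]$. Using $\sinh u\le1.02\,u$ on $[0,\frac13]$ and $\cosh u-1\ge u^2/2$, we get
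\[
\int_{s_+-s_-}^{s_++s_-}q_u\dd u\le\frac{2\sinh s_+\sinh s_-}{\cosh(s_++s_-)-1}\int_0^{s_++s_-}q_u\dd u\le4.2\,\frac{s_-}{s_+}\int_0^{2s_+}q_u\dd u.
\]
Since $\alpha(s+s')\le1$ and $4.2\,e<12$, it follows that
\begin{equation}\label{eq:martin}
\frac{G_\Ball(x,x')}{G_\Ball(0,x')}\le12\,\bar q_{s_+}\le12\,(\bar q_s+\bar q_{s'}),\qquad\text{where }\bar q_s:=\frac1{2s}\int_0^{2s}q_u\dd u.
\end{equation}

We may assume $\varsigma(A_2^*)>0$. For $\omega\in A_2^*$, let $s(\omega)$ be the least $s$ with $e^{-s}\omega\in A_2$; this is a Borel function. Let $\chi$ be the image of $\varsigma|_{A_2^*}$ under $\omega\mapsto e^{-s(\omega)}\omega$. In \eqref{eq:martin}, integrate $\bar q_{s(\omega)}$ first in $\omega'$, and $\bar q_{s(\omega')}$ first in $\omega$. The double integral in \eqref{eq:bpp} is then at most $24\,\varsigma(A_2^*)$. Hence $\varsigma(A_2^*)\le48\hm(A)$. Together with \eqref{eq:inner}, this proves the lower bound.
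\end{proof}

\section{Conclusion}
For Brownian motion in dimension $n\ge3$, with undiscounted time-independent terminal rewards and an infinite horizon, freezing the score overstates the stopping value by a factor of at most $\kappa_n$. The factor is optimal for every initial law, and no representation with continuous paths improves on it. For target rewards the factor has order $\log n$, and this fixes the order of Hall's constant. We have not determined the leading coefficient of the logarithm, the prophet constant on a finite horizon, or which nonconstant drifts admit a finite constant.

\appendix
\section{List of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$x$, $z$, $y$ & Diffusion, characteristic process, general representation\\
$\rho$, $\tilde f$ & Unstopped density and its velocity field \eqref{eq:field}\\
$\gamma_t$, $P_t$, $G$ & Heat kernel, heat semigroup, Green kernel\\
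$\bar V$, $\bar V_y$ & True value and prophet value\\
$K(y)$, $\kappa_n$ & Prophet constant and its minimum \eqref{eq:kappa}\\
$\varsigma$, $A^*$ & Uniform probability on $\Sph$, radial projection of $A$\\
$\hm$, $\mathsf H_n$ & Harmonic measure from the origin, Hall's constant\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:target}}\label{app:proof}

The proof has five steps.

\smallskip\noindent\textbf{Step 1: Reduction.} We replace the target by a smooth potential $h$ and bound its energy.

\smallskip\noindent\textbf{Step 2: Moment bounds.} We evaluate the heat extension of $h$ along a characteristic and estimate three functionals of it.

\smallskip\noindent\textbf{Step 3: A pathwise bound.} These functionals control $\sup_th(z_t)$, which gives (a).

\smallskip\noindent\textbf{Step 4: The extremal set.} We build a set that meets a fixed fraction of all rays, but whose Brownian visits come in clusters. This gives (b).

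\smallskip\noindent\textbf{Step 5: General initial laws.} A dilation argument gives (c).

\subsection{Reduction}
A compact set is the decreasing intersection of its open $\eps$-neighborhoods. By continuity and transience, the probability that $x$ meets these neighborhoods decreases to the probability that it meets the set. So it suffices to prove (a) for open $A$.

Let $A_0\subset A$ be compact. Choose $\Phi\in C_c^+$ with $\Phi\le\one_A$ and $\Phi=1$ near $A_0$. For small $\eps$, Lemma~\ref{lem:majorant} gives $h=G*\nu$ with $0\le h\le1$, with $h=1$ on $A_0$, and with
\[
p:=\int h\dd\mu_0\le\Prob(x\meets A).
\]
All derivatives of $h$ are bounded. Since $A$ is an increasing union of compact sets, it is enough to show that
\begin{equation}\label{eq:goal}
\Prob\Bigl(\sup_th(z_t)\ge1\Bigr)\le Cp\log n.
\end{equation}

Put $\mathcal N(r):=\E\,\nu(x_r)$ and $\mathcal E(r):=\E|\nabla h(x_r)|^2$. It\^o's formula gives $\E\,h(x_T)=p-\int_0^T\mathcal N$. Applied to $h^2\le h$, it gives $\int_0^T\mathcal E\le\E\,h(x_T)+2\int_0^T\mathcal N$. Together with $h=G*\nu$, this yields
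\begin{equation}\label{eq:energy}
\int_0^\infty\mathcal N(r)\dd r=p,\qquad\int_0^\infty\mathcal E(r)\dd r\le2p.
\end{equation}

\subsection{Moment Bounds}
For $0\le s\le r$, let $g_{s,r}:=P_{r-s}h$ and $F(s,r):=g_{s,r}(z_s)$. The random function $F$ is continuous, and it is $C^1$ for $s>0$, with
\[
\partial_rF=-P_{r-s}\nu(z_s)\le0,\qquad\partial_sF=\bigl(\tilde f(s,\cdot)\cdot\nabla g_{s,r}-\tfrac12\Delta g_{s,r}\bigr)(z_s).
\]
Set $\delta:=1/(4n)$, and define nonnegative random variables $S_1,S_2,S_3$ by
\begin{gather*}
S_1:=\int_0^\infty\!\!\int_0^r\frac{|\partial_rF|}{r-s+\delta r}\dd s\dd r,\qquad
S_2^2:=\int_0^\infty\!\!\int_0^r\sqrt{s/r}\;|\partial_sF|^2\dd s\dd r,\\
S_3^2:=\int_0^\infty s\,\Bigl|\frac{\mathrm d}{\mathrm ds}h(z_s)\Bigr|^2\dd s.
\end{gather*}
We claim that
\begin{equation}\label{eq:moments}
\E S_1=p\log(1+4n),\qquad\E S_2^2\le\tfrac32p,\qquad\E S_3^2\le\tfrac12np.
\end{equation}

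Since $z_s$ and $x_s$ have the same law, $\E|\partial_rF(s,r)|=\mathcal N(r)$. This gives the first identity.

For the second bound, abbreviate $g:=g_{s,r}$. By \eqref{eq:cond} and Jensen's inequality,
\begin{align*}
4\,\E|\partial_sF|^2&\le\E\bigl(\Delta g(x_s)-s^{-1}w_s\cdot\nabla g(x_s)\bigr)^2\\
&=\E|\nabla^2g(x_s)|^2+s^{-1}\E|\nabla g(x_s)|^2.
\end{align*}
The equality follows from two Gaussian integrations by parts in $w_s$, conditionally on $x_0$. The process $s\mapsto\nabla g_{s,r}(x_s)$ is a bounded martingale, with differential $\nabla^2g_{s,r}(x_s)\dd w_s$ and terminal value $\nabla h(x_r)$. Hence
\[
\E|\nabla g_{s,r}(x_s)|^2\le\mathcal E(r),\qquad\int_0^r\E|\nabla^2g_{s,r}(x_s)|^2\dd s\le\mathcal E(r).
\]
Since $\int_0^r(sr)^{-1/2}\dd s=2$, we obtain $\E S_2^2\le\frac34\int_0^\infty\mathcal E\le\frac32p$.

For the third bound, integrate $\partial_s(s\gamma_s(x))=\bigl(1-\frac n2+\frac{|x|^2}{2s}\bigr)\gamma_s(x)$ over $s>0$. This gives $\int_0^\infty s^{-1}|x|^2\gamma_s(x)\dd s=(n-2)G(x)$ for $x\ne0$. By \eqref{eq:cond}, Jensen's inequality and Tonelli's theorem,
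\[
\E S_3^2\le\int_0^\infty\E\Bigl[\frac{|w_s|^2}{4s}\,|\nabla h(x_s)|^2\Bigr]\dd s=\frac{n-2}4\int_0^\infty\mathcal E(s)\dd s.
\]
Together with \eqref{eq:energy}, this proves \eqref{eq:moments}.

\subsection{A Pathwise Bound}
Fix $t>0$ and a path on which $S_1,S_2,S_3$ are finite. For $\delta t\le\ell\le t/2$, put
\[
\Lambda(\ell):=\frac1\ell\int_{t-\ell}^tF(s,t+\ell)\dd s=\int_0^1F(t-u\ell,t+\ell)\dd u.
\]
If $t-\ell\le s\le r\le t+\ell$, then
\begin{equation}\label{eq:window}
r-s+\delta r\le4\ell,\qquad r/s\le3.
\end{equation}

\emph{The smallest scale.} Let $\ell=\delta t$ and $s\in[t-\ell,t]$. The Cauchy--Schwarz inequality gives $h(z_t)-h(z_s)\le\sqrt{\log(t/s)}\,S_3\le\sqrt{2\delta}\,S_3$. Also,
\[
h(z_s)=F(s,s)=F(s,t+\ell)+\int_s^{t+\ell}|\partial_rF|\dd r.
\]
Averaging over $s$ and using \eqref{eq:window}, we get
\begin{equation}\label{eq:small}
h(z_t)\le\Lambda(\delta t)+4S_1+\sqrt{2\delta}\,S_3.
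\end{equation}

\emph{The intermediate scales.} The second formula for $\Lambda$ shows that
\[
|\Lambda'(\ell)|\le\frac1\ell\int_{t-\ell}^t\bigl(|\partial_rF|+|\partial_sF|\bigr)(s,t+\ell)\dd s.
\]
Integrate in $\ell$. We bound the first term by \eqref{eq:window}. For the second we use \eqref{eq:window}, the Cauchy--Schwarz inequality, and $\int_{\delta t}^{t/2}\int_{t-\ell}^t\ell^{-2}\dd s\dd\ell=\log(2n)$. The result is
\begin{equation}\label{eq:middle}
\int_{\delta t}^{t/2}|\Lambda'(\ell)|\dd\ell\le4S_1+3^{1/4}\sqrt{\log(2n)}\,S_2.
\end{equation}

\emph{The largest scale.} By the definition of $S_2$, there is $\ell_*\in[t/4,t/2]$ such that $r:=t+\ell_*$ satisfies $\int_0^r\sqrt{s/r}\,|\partial_sF(s,r)|^2\dd s\le4S_2^2/t$. Since $\int_0^r\sqrt{r/s}\dd s=2r\le3t$, we get $\int_0^r|\partial_sF(s,r)|\dd s\le\sqrt{12}\,S_2$. Moreover, $F(0,r)=P_rh(z_0)\le h(z_0)$. Therefore
\begin{equation}\label{eq:large}
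\Lambda(\ell_*)\le h(z_0)+\sqrt{12}\,S_2.
\end{equation}

Combining \eqref{eq:small}--\eqref{eq:large} gives a bound that does not depend on $t$:
\[
\sup_th(z_t)\le\bigl[h(z_0)+8S_1\bigr]+\Bigl[\bigl(4+2\sqrt{\log(2n)}\bigr)S_2+(2n)^{-1/2}S_3\Bigr].
\]
If the left-hand side is at least $1$, then one bracket is at least $\frac12$. By \eqref{eq:moments}, the first bracket has mean at most $Cp\log n$, and the second has second moment at most $Cp\log n$. Markov's inequality gives \eqref{eq:goal}, and (a) follows.

\subsection{The Extremal Set}
Put $m:=n-1$. If $m<640$, then $A=\Sph$ satisfies (b) for a suitable $C$. Otherwise, let $J\ge1$ be the largest integer with $160\cdot4^J\le m$. Then $J\ge c\log n$.

Write $x=(x^1,x^\perp)\in\R\times\R^m$, and define the \emph{clock} $\vartheta(x):=|x^\perp|^2/m$. For a word $k\in\{0,1\}^J$, set
\begin{gather*}
t_k:=1+\sum_{j=1}^Jk_j4^{-j}\in[1,\tfrac43],\qquad I_k:=\sum_{j=1}^Jk_j2^{-j}+[0,2^{-J}]\subset[0,1],\\
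A_k:=\bigl\{x:\ \vartheta(x)=t_k,\ x^1\in\sqrt{t_k}\,I_k\bigr\}.
\end{gather*}
Let $A$ be the union of the $A_k$ over the words with at least $J/2$ zeros. It is compact and does not contain the origin.

\smallskip
\emph{The radial projection is large.} The ray through $\xi$ meets $A_k$ exactly when $\xi^1/\sqrt{\vartheta(\xi)}\in I_k$. The selected intervals have total length at least $\frac12$. By Chebyshev's inequality, $\vartheta(\xi)\in[\frac12,\frac32]$ with probability at least $1-8/m$. Given such a value, the density of $\xi^1/\sqrt{\vartheta(\xi)}$ is at least $c$ on $[0,1]$. Hence $\varsigma(A^*)\ge c$.

\smallskip
Define $H_k(b):=\Prob_b(x\meets A_k)$ and $U:=\sum_kH_k$, where the sum runs over all $2^J$ words. We will use the martingale $M_t:=\vartheta(x_t)-\vartheta(x_0)-t$. Its quadratic variation is $\frac4m\int_0^t\vartheta(x_s)\dd s$, so under $\Prob_b$
\begin{equation}\label{eq:clock}
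\E M_t^2=\frac4m\Bigl(\vartheta(b)\,t+\frac{t^2}2\Bigr).
\end{equation}

\emph{$U$ is bounded at the origin.} Start at $0$, and let $T$ and $T'$ be the first and last times at which $\vartheta(x_t)=t_k$. Optional stopping gives $\E T=t_k$. The hitting probability of a sphere in $\R^m$, together with $\E|\xi^\perp|^{-2}=1/(m-2)$, gives
\[
\E T'=\int_0^\infty\E\min\Bigl\{1,\Bigl(\frac{mt_k}{t\,|\xi^\perp|^2}\Bigr)^{(m-2)/2}\Bigr\}\dd t=\frac{m\,t_k}{m-4}.
\]
So $\E(T'-T)\le C/m$. By Doob's inequality and \eqref{eq:clock}, $\Prob_0(T<\frac12)\le4\,\E M_{1/2}^2=2/m$.

If $x$ meets $A_k$, then $x_T^1$ lies within distance $O:=\sup_{T\le t\le T'}|x_t^1-x_T^1|$ of the interval $\sqrt{t_k}\,I_k$. Condition on the path of $x^\perp$, which determines $T$ and $T'$. Then $x_T^1$ and $O$ are independent, and $O$ has mean at most $2\sqrt{T'-T}$. If $T\ge\frac12$, the density of $x_T^1$ is at most $1$. Therefore
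\[
H_k(0)\le\frac2m+2^{1-J}+4\sqrt{\E(T'-T)}\le C2^{-J},
\]
and $U(0)\le C$.

\smallskip
\emph{$U$ is large on $A$.} Let $b\in A_k$, and let $j$ satisfy $k_j=0$. Consider one of the $2^{J-j}$ words $k'$ that agree with $k$ before position $j$ and have $k'_j=1$. Then
\[
u:=t_{k'}-t_k\in\bigl[\tfrac23\,4^{-j},\tfrac43\,4^{-j}\bigr].
\]
Every point of $\sqrt{t_{k'}}\,I_{k'}$ is within $\sqrt{4/3}\;2^{1-j}+u/2\le3\cdot2^{-j}$ of $b^1$. By Doob's inequality, \eqref{eq:clock} and $u\le\frac13$,
\[
\Prob_b\Bigl(\sup_{t\le2u}|M_t|>\frac u2\Bigr)\le\frac{16}{mu}\Bigl(\frac83+2u\Bigr)\le\frac{80\cdot4^J}m\le\frac12.
\]
Off this event, the clock first reaches $t_{k'}$ at a time in $[u/2,3u/2]$. The first coordinate is independent of the clock, so its conditional density at that time is at least $c2^j$ on $\sqrt{t_{k'}}\,I_{k'}$. Thus $H_{k'}(b)\ge c2^{j-J}$.

Each zero of $k$ therefore contributes at least $c$ to $U(b)$, and different zeros use disjoint sets of words $k'$. Hence $U\ge cJ$ on $A$. The strong Markov property at the first visit to $A$ gives
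\[
cJ\,\Prob_0(x\meets A)\le U(0)\le C.
\]
This proves (b).

\subsection{General Initial Laws}
Let $A$ be as in (b). Choose a bounded open set $A'\supset A$ whose closure avoids the origin, so close to $A$ that $H(b):=\Prob_b(x\meets A')$ satisfies $H(0)\le C/\log n$. The function $H$ is harmonic near the origin. By scaling and bounded convergence,
\[
\Prob(x\meets RA')=\int H(b/R)\,\mu_0(\mathrm db)\longrightarrow H(0)\qquad\text{as }R\to\infty.
\]

The process $z_{R^2t}/R$ is the characteristic process of the density
\[
\rho^R(t,x):=\int\gamma_t(x-b/R)\,\mu_0(\mathrm db).
\]
This density and its gradient converge to $\gamma_t$ and $\nabla\gamma_t$, locally uniformly on $(0,\infty)\times\R^n$. Its velocity field therefore converges locally uniformly to $x/(2t)$. By continuous dependence, the characteristic through $(1,a)$ converges to $\sqrt t\,a$, uniformly on compact subsets of $(0,\infty)$. If $a/|a|\in A^*$, this characteristic enters $A'$ for all large $R$. Fatou's lemma gives
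\[
\liminf_{R\to\infty}\Prob(z\meets RA')\ge\int\one_{\{a/|a|\in A^*\}}\,\gamma_1(a)\dd a=\varsigma(A^*)\ge c.
\]
So $RA'$ satisfies (c) for large $R$, after adjusting the constants. \qed

\end{document}
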